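# Learning open timed automata in time polynomial in the zone graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed automata are verified on their zone graph, which can be exponentially smaller than the region graph. Grinchtein, Jonsson and Leucker gave a zone-based learning algorithm for event-recording automata that never branch on time, but returned to regions for those that do. We show that zone-based learning can cope with branching on time, and even with hidden clock resets, when all guards are strict. For every fixed number of clocks, our algorithm exactly learns every deterministic timed automaton with strict guards, using membership and equivalence queries on strictly increasing timed words. It is given a bound $K$ on the constants and a set $C$ containing the thresholds at which the automaton branches; $C=\{0,\dots,K\}$ always suffices. Its running time is polynomial in $\log K$ and in the sizes of the automaton, its zone graph, the counterexamples and $C$. The number of equivalence queries is bounded independently of $C$, and the number of membership queries is linear in $|C|$. Automata with non-strict guards are learned up to a set of measure zero, provided that competing guards do not touch.

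*Keywords:* Model learning, Timed automata, Zone graph, Query complexity

## 1. Introduction

Active learning builds a model of a black-box system from experiments. In Angluin's framework [4], a *Learner* asks a *Teacher* whether given words are accepted and whether a proposed automaton is correct. For finite automata, polynomially many such queries suffice.

For timed automata [1], the natural yardstick comes from verification. The region graph of an automaton with $k$ clocks and largest constant $K$ can have order $K^k$ nodes per location. Verification tools explore the zone graph instead [7], whose size does not even change when all constants are multiplied by a common factor. One would like a system with a small zone graph to be cheap to learn.

Grinchtein, Jonsson and Leucker [9] met this issue for deterministic event-recording automata (DERAs). Their algorithm $TL^*_{sg}$ learns a form of zone graph, but requires *event-determinism*: a location has at most one transition per action, so timing never selects the next location. Its query bound also contains a factor of order at least $K^{|\Sigma|}$. Their algorithm $TL^*_s$ handles all DERAs by learning a form of region graph, which they identify as its drawback.

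We present an algorithm $TL_z$ that achieves a zone graph bound without event-determinism and without knowledge of the resets. It learns deterministic timed automata (DTAs) that are *open*, meaning that all guards are strict. Besides $K$, it is given a *cut set* $C$, a set of numbers separating any two guards with the same source and action. Let $n$ be the sum of $\log K$, the size of the automaton, the size of its zone graph and the size of the largest counterexample. For fixed $k$, the algorithm asks

$$n^{O(k^3)}\ \text{equivalence queries}\qquad\text{and}\qquad (|C|+1)\,n^{O(k^3)}\ \text{membership queries},$$

and runs in time polynomial in $n$ and the size of $C$. Its hypotheses are DTAs with $k+1$ clocks, and can be made DERAs when the target is an open DERA. If only $K$ is known, as in [9], the choice $C=\{0,\dots,K\}$ costs a single factor of $K$ in the membership queries, whatever the number of clocks.

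The main obstacle is that a membership query reports only on a complete word. Later guards can mask earlier ones, so an accepted word does not reveal how to reach the other valuations of the zones it visits. We prove that it does reveal how to reach all valuations that are close to its own, relative to their distance from the boundary of the zone. Polynomially many such neighbourhoods cover all zones. The boundaries are unknown, but the algorithm locates them by bisection, guided by the places where its hypothesis grows too large.

**Related work.** Timed decision trees [10] avoid the region-like form of $TL^*_s$, at a higher worst-case cost. Lin et al. [15] learn DERAs with coarse guards, but their Teacher answers syntactic questions about a particular automaton, as explained in [17]. Majumdar, Mukherjee and Raskin [17] learn DERAs with the fewest locations, with transitions still labelled by region constraints. Other algorithms treat restricted hidden resets [13], one clock [3,8], and timers with observable timeouts [6].

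Waga [20] and Teng, Zhang and An [19] learn arbitrary DTAs. With ordinary membership queries, the bound of [20] is exponential in the number of locations and doubly exponential in the number of clocks. These algorithms, like $TL^*_s$, allow touching guards such as $x\le c$ and $x>c$, which we do not. To our knowledge, no earlier algorithm using ordinary queries has a zone graph bound for a class of multi-clock timed automata that branch on time.

Several ingredients have known origins. We analyse counterexamples by replacing prefixes with access words, following Rivest and Schapire [18]. Keeping only the time-stamps that a suffix has shown to matter parallels the memorable values of register automata learning [14]. The symmetric neighbourhoods in Lemma 14 are modelled on Macbeath regions [16], and the refinement near boundaries on Whitney's decomposition [21]. Open automata are familiar from the robust semantics of timed automata [12].

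**Structure of the paper.** Sections 2 and 3 fix notation and the learning problem. Section 4 studies which time-stamps of a prefix matter to a suffix. Section 5 presents $TL_z$ and its analysis. Sections 6 and 7 treat DERAs and non-strict guards, and Section 8 concludes.

## 2. Preliminaries

The number of clocks $k\ge1$ is fixed. Constants hidden by $O(\cdot)$ may depend on $k$, except in exponents. We also fix an integer $K\ge2$.

A *timed word* over $\Sigma$ is a sequence $w=(a_1,d_1)\dots(a_\ell,d_\ell)$ of letters with real delays $d_i>0$. Thus time strictly increases, as in [1] and unlike in [9]. The *positions* of $w$ are $0,\dots,\ell$, and its *time-stamps* satisfy $t_i-t_{i-1}=d_i$. When the letters are understood, we identify $w$ with $(t_0,\dots,t_\ell)$, up to a common shift. We write $w_{>j}$ for $w$ without its first $j$ letters.

The *capped value* of $r\ge0$ is $r$ if $r\le K$, and $\infty$ otherwise. Reducing a delay above $K+1$ to $K+1$ changes no capped difference of time-stamps. We therefore consider only words satisfying the *delay constraints* $0<t_i-t_{i-1}<K+2$, and reduce the delays of counterexamples accordingly.

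A *strict system* is a conjunction of constraints $t_j-t_i<b$ with $b\in\mathbb Z$. We identify it with its set of solutions. For a nonempty bounded set $G$, let $\mathit{hull}(G)$ be the system of all constraints $t_j-t_i<b_{ij}$ with $i\ne j$, where $b_{ij}$ is the least integer for which the constraint holds throughout $G$.

**Proposition 1.**

(a) *Every strict system containing $G$ contains $\mathit{hull}(G)$.*

(b) *Let $Y$ be a set of positions. Every assignment to $(t_i)_{i\in Y}$ that satisfies the constraints of $\mathit{hull}(G)$ with $i,j\in Y$ extends to a point of $\mathit{hull}(G)$.*

**Proof.** Part (a) follows from the minimality of the $b_{ij}$. Minimality also gives $b_{ij}\le b_{ih}+b_{hj}$, and $G\neq\emptyset$ gives $0<b_{ih}+b_{hi}$. So Fourier–Motzkin elimination of a variable $t_h$ produces only constraints that are already implied, which proves (b). □

## 3. Open timed automata

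**Definition 2.** A *deterministic timed automaton* $D$ has a finite set of locations, an initial location, a set of accepting locations, $k$ clocks, and finitely many transitions $(l,a,g,R,l')$. Here $R$ is the set of clocks to be reset. The guard $g$ is a satisfiable conjunction of atoms $x\sim c$, with ${\sim}\in\{<,\le,\ge,>\}$ and $c\in\{0,\dots,K\}$. Distinct transitions with the same source and letter are called *competing*, and must have disjoint guards. The automaton is *open* if all atoms are strict. □

Runs start with all clocks at zero, and $\mathcal L(D)$ is the set of words whose run ends in an accepting location. We write $|D|$ for the size of $D$, including its alphabet, with constants in binary. A DERA [2] is a DTA with one clock per letter, reset exactly on that letter.

**Definition 3.** A finite set $C$ of rationals is a *cut set* of $D$ if, for any two competing transitions, there are a clock $x$ and a number $c\in C$ such that one guard implies $x<c$ and the other implies $x>c$. □

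Disjoint boxes are disjoint in some coordinate. Hence any finite set of rationals containing the constants of an open DTA is a cut set. For an event-deterministic automaton, the empty set is one.

Until Section 7, $D$ is open and $\mathcal L=\mathcal L(D)$. A *path* is a sequence of transitions from the initial location that some timed word follows. The *tile* $P_\pi$ of a path $\pi$ is the set of words following it.

The tile is a bounded open polytope, defined by the *constraints of $\pi$*. These are the delay constraints and, for each atom $x\sim c$ at step $j$, the constraint $t_j-t_i\sim c$, where $i$ is the last reset of $x$ before $j$. Position $0$ counts as a reset of every clock. Tiles of distinct paths are disjoint.

A *facet* of a tile is a constraint that defines a face of codimension one of its closure. A facet involving $t_i$ and $t_j$ *joins* $i$ and $j$. A tile is defined by its facets, and each facet is a constraint of the path.

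**Definition 4.** The *zone* of $\pi$ is the set of capped clock valuations reached at the end of the words in $P_\pi$. The *node* of $\pi$ consists of its last location and its zone. We write $Z=Z(D)$ for the number of nodes. □

The usual zone graph is built by forward analysis with $K$-approximation, as in [7] and [9, Lemma 12], here with positive delays and with no merging by inclusion. Approximation does not change the set of regions that a constraint meets [5]. So the last edge that a path takes in that graph determines its node, and $Z$ exceeds the number of edges by at most one. The proofs use only Definition 4.

The Learner knows $\Sigma$, $k$, $K$ and a cut set $C$. A *membership query* asks whether a word with rational delays is in $\mathcal L$. An *equivalence query* submits a DTA $\mathcal H$. The Teacher either confirms that $\mathcal L(\mathcal H)=\mathcal L$, or returns an arbitrary word with rational delays on which the two differ. We write $m$ for the largest size, in bits, of a counterexample received so far. In particular, counterexamples have at most $m$ letters.

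**Example 5.** Consider an automaton with clocks $x,y$ that accepts along a single path,

$$\xrightarrow{\;a,\ y:=0\;}\ \xrightarrow{\;b,\ x>100\,\wedge\,y<90\,\wedge\,g\;}\ \xrightarrow{\;c\;}\ \xrightarrow{\;d,\ x<111\,\wedge\,y>100\;},$$

where $g$ is either $x<102$ or $y>88$. With $t_0=0$, the other atoms force $10<t_1<11$, and then both versions of $g$ hold. The accepting tile is therefore the same in both cases.

In both cases, the zone after $abc$ contains the valuation $x=110$, $y=90$. To reach it, $b$ must occur in $(100,102)$ in the first case and in $(108,110)$ in the second. So even complete knowledge of an accepting tile does not tell the Learner how to reach a prescribed valuation. □

## 4. Marked words

Since resets are hidden, the Learner works with positions rather than clocks. The *anchors* of a path of length $\ell$ are the position $\ell$ and the last resets of the clocks. There are at most $k+1$ of them.

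**Definition 6.** A *marked word* is a pair $(u,A)$, where $A$ is a set of positions containing $\ell=|u|$. Its *age vector* $\mathit{age}(u,A)$ lists the capped values of $t_\ell-t_i$ for $i\in A$, in order of position. Entries equal to $\infty$, and their positions, are *old*. The others are *young*.

If $A$ consists of anchors of $\pi$, the *kind* of $(\pi,A)$ consists of the node of $\pi$, the number $|A|$, and the partial map sending each clock whose last reset lies in $A$ to the rank of that position in $A$. This is also the kind of $(u,A)$ for $u\in P_\pi$. □

The number of kinds is $\kappa=O(Z)$. The age vector of $(u,A)$ is a function of the capped valuation after $u$, and the kind determines this function.

**Definition 7.** Let $us\in\mathcal L$ and $\ell=|u|$. A facet of the tile of $us$ is *inner* if it joins two positions $\le\ell$. The set $\mathit{need}(u,s)$ consists of $\ell$ and all positions $i\le\ell$ that some facet joins to a position $>\ell$. A marked word $(u,A)$

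- *supports* $s$ if $us\in\mathcal L$ and $\mathit{need}(u,s)\subseteq A$;
- *guarantees* $s$ if $us\in\mathcal L$, and $u's\in\mathcal L$ for every $u'$ in the tile of $u$ with $\mathit{age}(u',A)=\mathit{age}(u,A)$. □

The members of $\mathit{need}(u,s)$ are anchors of the path of $u$, and the inner facets hold throughout the tile of $u$. Support will be used for counterexamples in $\mathcal L$, and guarantees for those outside.

**Lemma 8.** *Let $(u,A)$ support $s$, let $Q$ be the tile of $us$, and let $\ell=|u|$. Consider two words with the letters of $us$ that satisfy the inner facets. Suppose that $t_j-t_i$ has the same capped value in both whenever $j>\ell$ and either $i\in A$ or $\ell<i<j$. Then both words lie in $Q$ or neither does.*

**Proof.** Apart from inner facets and delay constraints, every facet of $Q$ compares one of these differences with a constant at most $K$. □

**Lemma 9.** *Marked words with the same kind and the same age vector support the same suffixes and guarantee the same suffixes.*

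**Proof.** Let $(u,A)$ and $(u',A')$ be the marked words, with paths $\pi,\pi'$ and age vector $v$. Let $f$ be the common function from the zone to age vectors. Either word guarantees $s$ iff $s$ is accepted from the common location with every $\nu$ in the zone such that $f(\nu)=v$.

Now let $(u,A)$ support $s$, and let $us$ follow $\pi\sigma$. By Lemma 8,

(∗) whether a suffix $s_1$ follows $\sigma$ from a valuation $\nu$ in the zone depends only on $f(\nu)$ and $s_1$.

Hence $u's$ follows $\pi'\sigma$ and is accepted. Suppose that a facet of $P_{\pi'\sigma}$ joins a position $i<|u'|$ outside $A'$ to a position $j>|u'|$. At a relative interior point of this facet, all other constraints of $\pi'\sigma$ hold strictly. Move $t_i$ slightly up and slightly down from that point. This gives two words whose prefixes lie in $P_{\pi'}$ and have the same age vector, and whose suffixes are equal. Exactly one of them follows $\pi'\sigma$, contradicting (∗). □

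For $\Lambda\subseteq\{0,\dots,K\}$, two age vectors are *$\Lambda$-equivalent* if they have the same length and the same old entries, and corresponding differences of young entries compare in the same way with every element of $\Lambda$.

**Lemma 10.** *There is a set $\Lambda\subseteq\{0,\dots,K\}$ with $0,K\in\Lambda$ and $|\Lambda|=O(Z|D|)$ such that the following sets are closed under $\Lambda$-equivalence. Here $\pi$ is any path, $\ell$ is its length, $A\ni\ell$ is any set of its anchors, and $g$ is any guard of $D$.*

$$V(\pi,A)=\{\mathit{age}(u,A)\mid u\in P_\pi\},$$

$$V(\pi,A,g)=\{\mathit{age}(u(a,d),A\cup\{\ell+1\})\mid u\in P_\pi,\ g\text{ is false after }u\text{ and delay }d\}.$$

**Proof.** These sets depend only on $g$ and the kind of $(\pi,A)$, so one pair of each kind suffices. Split each set according to which entries are old and, for the second set, according to an atom of $g$ that fails.

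Each piece is a projection of a system of strict and non-strict difference constraints with integer constants. It is therefore described by at most $(k+2)^2$ such constraints on the young entries. There are $O(Z|D|)$ pieces. Let $\Lambda$ contain $0$, $K$, and those absolute values of their constants that are at most $K$. □

We fix this set $\Lambda$. It is unknown to the Learner and is used only in the analysis.

## 5. Learning open DTAs

As in [9], an *Assistant* turns the Learner's questions into membership queries. We describe the Assistant first.

### 5.1. Learning tiles

We use the following result [11, Section 4.3]. Suppose that a convex body is given by a weak membership oracle, a ball inside it and a ball around it. Then a linear function can be maximized over it to within $\varepsilon$, deterministically, in time polynomial in the dimension and in the bit lengths of the data and of $\varepsilon$.

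**Lemma 11.** *Given $w\in\mathcal L$, the Assistant can compute the facets of its tile in polynomial time. The number of membership queries is at most $|C|+1$ times a polynomial in $\log K$ and the size of $w$.*

**Proof.** Let $Q$ be the tile, and let $z$ be a word with the letters of $w$. Query $z$. Also query each point of the segment $[w,z]$ at which a difference $t_j-t_i$ that is not constant on the segment takes a value in $C$. We claim that $z\in Q$ iff all answers are positive.

If $z\in Q$, this follows from convexity. Suppose that $z\in\mathcal L\setminus Q$. The accepting tiles meet the segment in finitely many disjoint intervals. Let $Q'$ be the first such tile after $Q$. At the first step where the paths of $Q$ and $Q'$ differ, they take competing transitions, and all earlier resets agree. So for some $c\in C$, some difference $t_j-t_i$ is below $c$ on one tile and above $c$ on the other. The point where it equals $c$ lies between the two intervals and is rejected. This proves the claim.

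We thus have a membership oracle for $Q$. If $q$ is a common denominator of the delays of $w$, every constraint of its path has slack at least $1/q$ at $w$. This gives an inner ball, and the delay constraints give an outer ball. The supremum of each $t_j-t_i$ on $Q$ is an integer, so the cited result and rounding determine it. These bounds define $Q$, and linear programming removes the redundant ones. □

**Lemma 12.** *The Assistant can decide whether $(u,A)$ supports $s$, and whether it guarantees $s$, with one membership query, one use of Lemma 11, and polynomial additional time.*

**Proof.** If $us\notin\mathcal L$, both answers are negative. Otherwise compute the tile $Q$ of $us$, which settles support.

Let $\pi$ be the path of $u$, let $\ell=|u|$, and put $t_\ell=0$. Let $E$ be the set of words with the letters of $u$ and the same age vector on $A$. On $E$ the young positions of $A$ are fixed, and the remaining, *free*, coordinates range over an open convex set. Define open convex sets $F_0\subseteq F_1\subseteq F_2$ by

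$$F_0=\{t\in E\mid ts\in Q\},\qquad F_1=E\cap P_\pi,\qquad F_2=\{t\in E\mid t\text{ satisfies the inner facets}\}.$$

Tiles are open and disjoint, and $F_1$ is connected. Hence $(u,A)$ guarantees $s$ iff $F_0=F_1$. We show that this is equivalent to $F_0=F_2$, which linear programming decides.

Suppose that $F_0=F_1\ne F_2$. Choose a segment from $F_1$ to $F_2\setminus\overline{F_1}$ that avoids all points where two free coordinates each lie at integer distance from some time-stamp of $s$. This is possible because those points of $E$ lie in finitely many flats of codimension two. Let $z$ be the point where the segment leaves $F_1$.

Some constraint $h$ of $\pi$ is tight at $z$. Moreover, $zs\in\overline Q$ and $h$ holds on $Q$. By linear programming duality, the linear form of $h$ is a nonnegative combination of the forms of the facets of $Q$ that are tight at $zs$.

No inner facet or delay constraint is tight, since $z\in F_2$. A facet joining a position $>\ell$ to another such position, or to a member of $A$, holds strictly because it does so at $us$. Every tight facet therefore joins a free position to a position $>\ell$. By the choice of the segment, they all use the same free position. Their combination thus involves at most one position $\le\ell$, whereas $h$ involves two. This is a contradiction. □

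### 5.2. Retiming a prefix

The Learner maintains a set $B\subseteq\{0,\dots,K\}$ containing $0$ and $K$. The *$B$-intervals* are the singletons of $B$ and the open intervals between consecutive elements. An interval $I$ is *long* if its length $|I|$ is at least $2$, and *short* otherwise.

Let $B^+\supseteq B$ be the set of integers in $[0,K]$ within distance $k$ of some sum $\pm b_1\pm\dots\pm b_k$ with all $b_i\in B$. For the analysis, put

$$N=(m+1)^2,\qquad \mu=3(N+1).$$

**Definition 13.** A *cell* is a $B^+$-equivalence class of age vectors of length at most $k+2$. Its *intervals* are the $B$-intervals containing the positive differences of its young entries. A cell is *safe* if each of its long intervals $I$ has distance more than $\mu k|I|$ from $\Lambda$. □

All vectors in a safe cell are $\Lambda$-equivalent. The next lemma is the central step. It shows that the difficulty of Example 5 does not arise inside a safe cell.

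**Lemma 14.** *Let $(u,A)$ support $s$, with $|u|\le m$ and $|A|\le k+1$, and let $M$ be the cell of $\mathit{age}(u,A)$. From $(u,A)$, $B$ and the tile of $us$, the Assistant can compute in polynomial time a strict system $S$ with the following property. If $M$ is safe, then $S$ is contained in the tile of $u$, and every $v\in M$ equals $\mathit{age}(u',A)$ for some $u'\in S$.*

**Proof.** Let $\pi$ be the path of $u$, let $\ell=|u|$, and put $t_\ell=0$ throughout. Let $Y$ be the set of young positions of $A$, and write $t_Y$ for the restriction of $t$ to $Y$.

Among the words with the letters of $u$, consider those with $t_\ell-t_i>K$ for every $i\in A\setminus Y$. Let $P$ be the set of such words that lie in $P_\pi$, and let $P'$ be the set of those that satisfy the inner facets. Both are strict systems, and $P\subseteq P'$. The Assistant knows $P'$ but not $P$. By Lemma 8,

$$F=\{t\in P'\mid t_Y=u_Y\}\subseteq P. \tag{1}$$

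*Construction.* For each ordered pair $i\ne j$, take a point of $\overline F$ that maximizes $t_j-t_i$. Let $\bar u\in F$ be the average of these points and $u$. At most $N$ points are averaged, so the slack $h$ of any constraint of $P'$ satisfies $h(\bar u)\ge h(z)/N$ for all $z\in F$. The slack at $\bar u+(\bar u-z)/N$ is therefore at least $h(\bar u)/N>0$. Thus

$$\bar u+(\bar u-z)/N\in F\qquad\text{for all }z\in F. \tag{2}$$

For distinct $i,j\in Y$, let $I$ be the $B$-interval containing $|u_j-u_i|$. Put $\rho_{ij}=k|I|$ if $I$ is long, and $\rho_{ij}=0$ otherwise. Define

$$W=\{\Delta\in\mathbb R^Y\mid \Delta_\ell=0,\ |\Delta_j-\Delta_i|\le\rho_{ij}\text{ for all }i\neq j\},$$

$$G=\{\bar u+\delta\mid \delta_Y\in W,\ \bar u+3\delta\in P'\},\qquad S=\mathit{hull}(G).$$

We have $\bar u\in G\subseteq P'$, and linear programming computes $S$. From now on, assume that $M$ is safe.

*Step 1. For every $\Delta\in W$ there is $\delta^*$ with $\delta^*_Y=3\Delta$ and $\bar u\pm\delta^*\in P$.*

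Replacing $u_Y$ by $u_Y\pm\mu\Delta$ leaves differences in short intervals unchanged. It moves a difference in a long interval $I$ by at most $\mu k|I|$. By safety, no comparison with an element of $\Lambda$ changes. Applying Lemma 10 to $V(\pi,A)$, we obtain $z^+,z^-\in P$ with $z^\pm_Y=u_Y\pm\mu\Delta$.

Their midpoint $z$ lies in $F$, so $z'=\bar u+(\bar u-z)/N$ lies in $P$ by (2) and (1). Put $\delta^*=(z^+-z^-)/(2N+2)$. Then $\delta^*_Y=3\Delta$, and

$$\bar u\pm\delta^*=\frac{Nz'+z^\pm}{N+1}\in P .$$

*Step 2. $S\subseteq P$.*

Let $\bar u+\delta\in G$, and take $\delta^*$ from Step 1 for $\Delta=\delta_Y$. The midpoint of $\bar u+3\delta$ and $\bar u-\delta^*$ lies in $P'$ and agrees with $u$ on $Y$. By (1), it lies in $P$. Hence

$$\bar u+\delta=\frac23\Bigl(\bar u+\frac{3\delta-\delta^*}{2}\Bigr)+\frac13\bigl(\bar u+\delta^*\bigr)\in P .$$

So $G\subseteq P$, and Proposition 1(a) gives $S\subseteq P$.

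*Step 3. Every $v\in M$ is attained.*

In Step 1 we have $\bar u+\delta^*/3\in G$, so the projection of $G$ onto $Y$ is $u_Y+W$. Let $\rho^*$ be the shortest-path distance on $Y$ for the weights $\rho$. For each $i\in Y$, the vector with entries $\Delta_j=\rho^*_{ij}-\rho^*_{i\ell}$ lies in $W$. The constants of $S$ therefore satisfy

$$b_{ij}>u_j-u_i+\rho^*_{ij}\qquad(i,j\in Y,\ i\ne j). \tag{3}$$

Let $y\in\mathbb R^Y$ be the time-stamps prescribed by $v$. We show that $y_j-y_i<b_{ij}$. Take a shortest path from $i$ to $j$ with at most $k$ edges.

Suppose that it has a long edge. Along each edge, the differences in $y$ and in $u$ lie in the same $B$-interval. So $y_j-y_i$ and $u_j-u_i$ differ by at most the sum of the lengths of these intervals. The short ones contribute at most $k-1$, so the sum is at most $\rho^*_{ij}$, and (3) applies.

Suppose that all edges are short. Then $|u_j-u_i|$ is within distance $k$ of a signed sum of $k$ elements of $B$, so its floor and ceiling lie in $B^+$. Since $v\in M$, the differences $y_j-y_i$ and $u_j-u_i$ compare in the same way with every integer, and (3) applies again.

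By Proposition 1(b), $y$ extends to a word $u'\in S$. The old positions stay old because $S\subseteq P$. Hence $\mathit{age}(u',A)=v$. □

### 5.3. Algorithm $TL_z$

The algorithm starts with $B=\{0,K\}$ and runs in phases $\theta=1,2,\dots$. The set $B$ is fixed during a phase, and each phase builds its hypothesis from scratch.

**States.** A *state* $p$ has a marked word $(u_p,A_p)$, called its *seed*, a system $S_p$ obtained from Lemma 14, and a list of cells, called its *history*. Its *depth* is $|u_p|$, and its cell $M_p$ is that of $\mathit{age}(u_p,A_p)$. It is accepting iff $u_p\in\mathcal L$.

For $v\in M_p$, let $\mathit{access}(p,v)$ be a word in $S_p$, with the letters of $u_p$, whose age vector on $A_p$ is $v$. It is found by a fixed linear programming procedure, if it exists. A phase begins with a single state $p_0$, which has the empty word as seed, the trivial system and an empty history.

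**Slots.** Let $p$ have depth $\ell$. A *slot* is a triple $(p,a,\gamma)$, where $a\in\Sigma$ and $\gamma$ is the cell of an age vector on $A_p\cup\{\ell+1\}$ that arises from a vector of $M_p$ after some delay.

A slot has a *keep set* $J\subseteq A_p\cup\{\ell+1\}$ and a set of *struck* states, both initially empty. A nonempty $J$ will always contain $\ell+1$, so restricting $\gamma$ to $J$ gives a cell $\gamma|_J$. The *target* of the slot is then the unstruck state of least depth with cell $\gamma|_J$, if there is one. Ties are broken by order of creation.

**The hypothesis.** A location of $\mathcal H$ is a state $p$ together with an injective assignment of clocks to $A_p$. There are $k+1$ clocks, and an assigned clock holds the age of its position.

Each slot $(p,a,\gamma)$ with a target $q$ gives a transition on $a$. Its guard requires each assigned clock to lie in the $B^+$-interval that $\gamma$ prescribes for its age, or to exceed $K$ if the entry is old. The transition retains the clocks of $J\setminus\{\ell+1\}$, resets another clock for $\ell+1$, and identifies $J$ with $A_q$ in increasing order.

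The cell $M_p$ and the guard together determine $\gamma$. Hence $\mathcal H$ is deterministic, and whenever it enters a state $p$, its capped clock values form a vector of $M_p$.

**Counterexamples.** The Learner submits $\mathcal H$ and stops if the answer is *yes*. Otherwise it processes the counterexample $w=(a_1,d_1)\dots(a_r,d_r)$ by Algorithm 1 or 2, and submits the new hypothesis.

**Algorithm 1.** Processing a counterexample $w\in\mathcal L$

```
p := p0;  v := (0)
for j = 1, ..., r
    ℓ := depth(p);  u := access(p,v)(a_j,d_j);  s := w_{>j}
    γ := the cell of age(u, A_p ∪ {ℓ+1})
    consider the slot (p, a_j, γ), with keep set J
    if need(u,s) is not contained in J
        J := J ∪ need(u,s);  empty the slot's struck set;  return
    if the slot has no target, or its target has depth > ℓ+1
        add a state with seed (u,J), system from Lemma 14,
            and the history of p followed by γ;  return
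    q := the target;  v := age(u,J)
    if (access(q,v), A_q) does not support s
        strike q from the slot;  return
    p := q
raise alarm A1 for p
```

At the start of iteration $j$, the hypothesis is in state $p$ with vector $v$ after $j-1$ letters, $p$ has depth at most $j-1$, and $(\mathit{access}(p,v),A_p)$ supports $w_{>j-1}$. Consequently $us\in\mathcal L$ and $\mathit{need}(u,s)\subseteq A_p\cup\{\ell+1\}$. A new seed supports $s$, and no state has depth above $m$.

**Algorithm 2.** Processing a counterexample $w\notin\mathcal L$

```
let (p_0,v_0), ..., (p_r,v_r) be the accepting run of H on w
for j = 0, ..., r
    β_j := "(access(p_j,v_j), A_{p_j}) guarantees w_{>j}"
if β_r is false
    raise alarm A1 for p_r
else
    choose j with β_{j-1} false and β_j true      (β_0 is false)
    strike p_j from the slot used in step j
```

**Alarms.** An alarm ends the phase at once and *reports* a set of cells. There are three types.

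- **A1.** A required word $\mathit{access}(p,v)$ does not exist, or one of the algorithms raises this alarm for $p$. In the latter case, exactly one of $\mathit{access}(p,v)$ and $u_p$ is in $\mathcal L$. The history of $p$ is reported.
- **A2.** The keep set of a slot $(p,a,\gamma)$ exceeds $k+1$ elements. The history of $p$ and the cell $\gamma$ are reported.
- **A3.** Some $\theta+1$ states have the same cell. Their histories are reported.

After an alarm, the Learner *bisects* every long interval $(b,b')$ of every reported cell, by adding $\lfloor(b+b')/2\rfloor$ to $B$. It then starts phase $\theta+1$.

### 5.4. Safe states

A state is *safe* if all cells in its history are safe. A slot $(p,a,\gamma)$ is *safe* if $p$ and $\gamma$ are. The Learner cannot recognize safe states, and we make no claim about the others.

**Lemma 15.** *Let $p$ be a safe state of depth $\ell$ whose seed follows $\pi$.*

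(a) *The set $A_p$ consists of anchors of $\pi$. For every $v\in M_p$, the word $\mathit{access}(p,v)$ exists and lies in $P_\pi$.*

(b) *Let $(p,a,\gamma)$ be a safe slot with keep set $J\neq\emptyset$. There is a transition $e$ such that $u(a,d)$ follows $\pi e$ whenever $u\in P_\pi$ and $\mathit{age}(u(a,d),A_p\cup\{\ell+1\})\in\gamma$. The set $J$ consists of anchors of $\pi e$.*

(c) *The struck set of that slot contains no safe state whose seed has the kind of $(\pi e,J)$.*

**Proof.** We prove (a) and (b) by induction on $\ell$. Part (a) is trivial for $p_0$.

Assume (a) for $p$. When the keep set first became nonempty, Algorithm 1 held a word $u_0\in P_\pi$ such that $(u_0,A_p)$ supports a suffix $(a,d_0)s$. Let $e$ be the transition taken on $(a,d_0)$, and let $g$ be its guard. Let $v'\in\gamma$ be the age vector of $u_0(a,d_0)$ on $A_p\cup\{\ell+1\}$.

Suppose that $u\in P_\pi$ and that $u(a,d)$ also has age vector $v'$. By Lemma 8, $u(a,d)s$ lies in the tile of $u_0(a,d_0)s$, so it takes $e$. Thus $v'\notin V(\pi,A_p,g)$. All vectors of $\gamma$ are $\Lambda$-equivalent, so by Lemma 10 none of them lies in $V(\pi,A_p,g)$. This proves the first claim of (b). Every set added to $J$ is $\mathit{need}(u,s)$ for a word $u\in P_{\pi e}$, which proves the second.

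A safe state of depth $\ell+1$ is created from a safe slot of some such $p$. Its seed follows $\pi e$, its marked positions are anchors by (b), and its cell $\gamma|_J$ is safe. Lemma 14 gives (a) for this state, completing the induction.

For (c), recall that the struck set is emptied whenever $J$ changes. Let $q$ be a safe state of the stated kind. By (a), its access words, marked with $A_q$, have that kind as well.

In Algorithm 1, the test that could strike $q$ is reached only when $(u,J)$ supports $s$, and $u\in P_{\pi e}$ by (b). By Lemma 9, $(\mathit{access}(q,v),A_q)$ also supports $s$, so $q$ is not struck.

In Algorithm 2, suppose that step $j$ uses this slot, that $p_j=q$, and that $\beta_j$ holds. The word $u=\mathit{access}(p,v_{j-1})(a_j,d_j)$ lies in $P_{\pi e}$ and has age vector $v_j$ on $J$. By Lemma 9, $(u,J)$ guarantees $w_{>j}$. Now take any $u_1\in P_\pi$ with age vector $v_{j-1}$ on $A_p$. By (b), $u_1(a_j,d_j)$ lies in $P_{\pi e}$, and its age vector on $J$ is again $v_j$. Hence $u_1w_{>j-1}\in\mathcal L$. So $\beta_{j-1}$ holds, and $q$ is not struck. □

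**Lemma 16.** *When a safe state is added, every existing safe state with the same cell and kind has larger depth. Every alarm in a phase $\theta\ge(m+1)\kappa$ reports an unsafe cell.*

**Proof.** The new state comes from a safe slot. It has depth $\ell+1$, cell $\gamma|_J$ and the kind of $(\pi e,J)$. By Lemma 15(c), an existing safe state with this cell and kind is unstruck. If its depth were at most $\ell+1$, Algorithm 1 would not add a state.

It follows that a cell holds at most one safe state of each kind and depth, and so at most $(m+1)\kappa$ safe states. In a phase $\theta\ge(m+1)\kappa$, alarm A3 therefore reports the history of an unsafe state. By Lemma 15(a), A1 never occurs for a safe state. By Lemma 15(b), A2 never occurs for a safe slot. □

### 5.5. Complexity

**Theorem 1.** *Fix $k$. Let $D$ be an open DTA with $k$ clocks and constants at most $K$, and put $n=|D|+Z(D)+m+\log K$. Given $\Sigma$, $K$ and a cut set $C$ of $D$, algorithm $TL_z$ terminates with a DTA that has $k+1$ clocks and accepts $\mathcal L(D)$. It asks $n^{O(k^3)}$ equivalence queries, with hypotheses of size $n^{O(k^3)}$, and $(|C|+1)\,n^{O(k^3)}$ membership queries. Its running time is polynomial in $n$ and the size of $C$.*

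**Proof.** We bound an arbitrary initial part of the run, using the value of $m$ at its end.

*Phases.* Every long $B$-interval belongs to the tree obtained by repeatedly bisecting $(0,K)$. Call a long interval $I$ of this tree *bad* if its distance from $\Lambda$ is at most $\mu k|I|$.

The tree has $O(\log K)$ levels. On each level, the intervals are disjoint and their lengths differ by at most one. So each element of $\Lambda$ makes $O(\mu)$ intervals per level bad, and there are $O(|\Lambda|\mu\log K)$ bad intervals in all.

By Lemma 16, every alarm from phase $(m+1)\kappa$ onwards bisects a bad interval. No interval is bisected twice, so the number of phases is

$$T=O\bigl(Z\,|D|\,m^2\log K\bigr).$$

Intervals that are not bad may also be bisected, but this bound does not depend on their number.

*Cells.* An alarm reports at most $(T+1)(m+1)$ cells, each with at most $(k+2)^2$ intervals. Hence $|B|=O(T^2m)$ and $|B^+|=O(|B|^k)$. The number of cells is

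$$\Gamma=O\bigl(|B^+|^{(k+2)^2}\bigr)=n^{O(k^3)}.$$

*Queries in a phase.* By A3, a phase has at most $\sigma=(T+1)\Gamma$ states, and so at most $\sigma|\Sigma|\Gamma$ slots. This bounds the size of the hypotheses. A counterexample that raises no alarm adds a state, enlarges a keep set or strikes a state. A keep set takes at most $k+1$ nonempty values, and for each value at most $\sigma$ states are struck. So a phase asks $O(\sigma^2|\Sigma|\Gamma)$ equivalence queries.

*Cost of a counterexample.* The systems $S_p$ have at most $m+1$ variables and integer constants of absolute value $O(mK)$. Each access word is computed from such a system and from sums of delays of the current counterexample. Its size is therefore polynomial in $m+\log K$, and precision does not accumulate during the run. Processing a counterexample takes $O(m)$ uses of Lemmas 11, 12 and 14, on words with at most $2m$ letters. This gives the bounds on membership queries and time.

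*Termination.* It remains to check that ever longer counterexamples cannot prolong the run forever. Each phase is finite, and $B$ changes only finitely often. After the last change, reported cells have no long intervals, so they are safe for every $m$. Every later alarm is thus of type A3 and concerns $\theta+1$ safe states.

By Lemma 16, the states on the chain of creation of a safe state differ pairwise in cell or kind. Its depth is therefore below $\kappa\Gamma$, and a cell holds at most $\kappa^2\Gamma$ safe states. Once $\theta\ge\kappa^2\Gamma$, no alarm occurs, and the phase ends with the answer *yes*. □

## 6. Learning open DERAs

When the target is a DERA, the hypotheses can be kept in that class.

**Theorem 2.** *Fix $\Sigma$ and put $k=|\Sigma|$. Given $K$ and a cut set, every open DERA can be learned within the bounds of Theorem 1, using only DERAs as hypotheses.*

**Proof.** In a DERA, the letters of a word determine its anchors and the map from clocks to ranks of anchors. We make two changes to $TL_z$.

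First, when a keep set first becomes nonempty, it is set to all anchors of the current word $u$. By induction, every $A_p$ is then the full set of anchors of $u_p$. So the keep set is contained in $A_p\cup\{\ell+1\}$, and it contains every set $\mathit{need}(u,s)$ that arises for the slot.

Second, the target of a slot is chosen only among states whose map from clocks to ranks equals that of $(u,J)$. This map is part of the kind, so Lemmas 15 and 16 and the proof of Theorem 1 still apply.

The map after a letter depends only on the letter and the previous map. So in every run of the hypothesis, the current state has the map of the word read so far. The age of each marked position is then the value of a known event-recording clock, and the guards can be written with these clocks. □

## 7. Learning with non-strict guards

Call a word *generic* if no two of its time-stamps differ by an integer. For each sequence of letters, the non-generic words have measure zero.

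For any DTA $D$, let $D^\circ$ be the open DTA obtained by making all atoms strict and deleting transitions that become unsatisfiable. The automata $D$ and $D^\circ$ agree on generic words, and a cut set of $D$ is a cut set of $D^\circ$.

A *generic Teacher* answers membership queries for $D$ as usual. It answers an equivalence query with a generic counterexample if there is one, and with *yes* otherwise.

**Theorem 3.** *Fix $k$, and let $D$ be a DTA with $k$ clocks that has a cut set $C$. Given $\Sigma$, $K$, $C$ and a generic Teacher, one can learn a DTA that agrees with $D$ on all generic words, within the bounds of Theorem 1 for $D^\circ$.*

**Proof.** Run $TL_z$ with target $D^\circ$ until the Teacher answers *yes*. A generic counterexample for $D$ is also one for $D^\circ$, so it remains to answer membership queries for $D^\circ$.

Given $w$, let $w^\pm$ have time-stamps $t_i\pm\varepsilon i$. Choose $\varepsilon>0$, of polynomial bit length, so that no difference $t_j-t_i$ with $i<j$ takes a value in $\mathbb Z\cup C$ on the segment $[w^-,w^+]$, except possibly at $w$. We claim that $w\in\mathcal L(D^\circ)$ iff $w$, $w^+$ and $w^-$ all lie in $\mathcal L(D)$.

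If $w\in\mathcal L(D^\circ)$, the three words satisfy the strict constraints of its path, so all are accepted. Conversely, suppose that $D$ accepts all three. If $w^+$ or $w^-$ followed a different path from $w$, some difference would lie strictly on opposite sides of an element of $C$ in the two words. The choice of $\varepsilon$ excludes this, so they follow one path. Every difference is larger in $w^+$ and smaller in $w^-$ than in $w$. Hence no atom of that path is tight at $w$, and $w\in\mathcal L(D^\circ)$. □

The theorem applies to every DTA whose guards are all non-strict, since the numbers $c+\frac12$, for its constants $c$, form a cut set. It also applies to every event-deterministic DTA, with $C=\emptyset$.

## 8. Conclusion

For a fixed number of clocks and a given cut set, open deterministic timed automata can be learned exactly in time polynomial in their zone graph, even when they branch on time and their resets are hidden. The Learner never reconstructs that graph. It retimes accepted words within small cells, and the zone graph serves only to bound how often the cells must be refined.

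The exponent $O(k^3)$ makes this a complexity result rather than a practical procedure, and the learned automaton need not be minimal or open. Two restrictions also remain. Lemma 11 needs a cut set in order to find the rejected words that separate neighbouring tiles. Touching guards leave no such words at all. We leave open whether open automata can be learned with polylogarithmic dependence on $K$ when no cut set is given, and whether Theorem 3 extends to touching guards.
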